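\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ep}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\sfd}{\mathsf d}
\newcommand{\sfk}{\mathsf k}
\newcommand{\sfo}{\mathsf o}
\newcommand{\sfp}{\mathsf p}
\newcommand{\sfs}{\mathsf s}
\newcommand{\hth}{\widehat\theta}

\begin{document}
\title{Short proofs of minimum-distance error bounds for network SDEs under small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iafrate, Yoshida and Iacus proved a non-asymptotic error bound for
minimum-distance estimators in network stochastic differential equations with
small noise and diverging dimension. From it they deduced consistency and
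convergence rates in a linearly parametrized model. We give shorter,
self-contained proofs of these results. The general bound follows, for all
$\ell_r$ losses at once, from one pathwise inequality and one exponential
supermartingale.

The rates turn out not to need the general bound. They follow from a deterministic
inequality that controls the parameter error by the trajectory error. Its
remainders are proportional to the parameter error and can be absorbed. Under the
original hypotheses, this turns the logarithmic rate into a polynomial one and
doubles the exponent of the polynomial rate.
\end{abstract}

\section{Introduction}

When each component of a large random system is driven by a few others, one would
like to learn the strength of these interactions from observed trajectories. If the
noise is small, a natural method is to fit the solution of an ordinary differential
equation to the data. The fitted equation may be simpler than the true dynamics,
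and the number of unknown coefficients may be large.

Iafrate, Yoshida and Iacus \cite{IYI} analyze this method for network stochastic
differential equations (SDEs). Their leading example is
\[
dX^i_t=\Big(\underbrace{\sum_{j\in N_i}\theta^{ij}\psi^{ij}(X^i_t,X^j_t)}_{\text{fitted}}
+\underbrace{\ep^\alpha\sum_{j\in N_i}V^{ij}(t,X^i_t,X^j_t)}_{\text{ignored}}\Big)dt
+\sigma^i(t)\,dw^i_t ,
\]
where $N_i$ is the set of parents of node $i$, the noise has order $\ep$, and the
network grows as $\ep\to0$. Their main finite-sample result
\cite[Theorem 3.3]{IYI} bounds the error of the minimum-distance estimator $\hth$
for a general drift. For the example above, observed repeatedly, they derive from
it consistency and convergence rates \cite[Theorems 4.9 and 4.11]{IYI}. The route
to the rates uses seven lemmas and two finite-sample theorems. We know of no other
proof of these results.

Our first contribution is a proof of the general bound that treats every
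$r\in[1,\infty]$ together and gives smaller constants. The skeleton is classical
and is shared with \cite{IYI}. We apply Gronwall's lemma to a norm instead of its
$r$th power, and we compare events path by path. No time change, enlargement of the
probability space or conditioning on the initial values is needed.

The larger simplification concerns the rates. Let $z(\theta)$ be the fitted
trajectory and $\rho$ the metric on parameters. We show that, for every $\theta$
and every realization of the initial values,
\[
\rho(\theta,\theta^*)\le \text{(explicit factor)}\times
\big(\|z(\theta)-z(\theta^*)\|+\eta\big),
\]
where $\eta$ is the sampling error of the Gram matrices of the features at time
zero. As in \cite{IYI}, the information comes from a short initial time interval.
In \cite{IYI}, the error of the short-time expansion and the sampling error are
bounded uniformly in $\theta$, and must then be balanced against an
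identifiability gap. Here both keep a factor $\rho(\theta,\theta^*)$ and are
absorbed. This removes from the proof of the rates the identifiability gap, the
uniform concentration event, the second differential equation with its nuisance
discrepancy, and the tuning of a noise threshold. It also improves the rate
$\ep^\gamma$ to $\ep^{2\gamma}$. Finally, we note that the adaptive Lasso step of
\cite{IYI} can be read off from its closed form.

Several earlier ideas enter the proofs. Combining the minimizing property,
Gronwall's lemma and a Gaussian tail is the method of Kutoyants \cite{Kut}; see
also \cite[Theorem 1]{DGI}. Dattner and Klaassen \cite{DK} identify linear
parameters through the integrated equation and a Gram matrix, and Lu, Maggioni and
Tang \cite{LMT} use a coercivity condition to learn interactions from many
trajectories. The closest analogue of our deterministic inequality is the
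short-time inverse Lipschitz estimate of Petrica and Popescu
\cite[Section 3.2]{PP}, which is local in the parameter and concerns a fixed
analytic system. Ours is global, needs only Lipschitz features, and does not
involve the number of nodes. Its first step is the difference-quotient argument
behind Landau's inequality for derivatives. The variance computation for the Gram
matrices is that of \cite{IYI}.

Section \ref{sec:model} describes the model. Section \ref{sec:general} states the
general bound, Section \ref{sec:linear} the results for repeated measurements, and
Section \ref{sec:lasso} the consequence for the Lasso. Section \ref{sec:proofs}
contains the proofs.

\section{The network model}\label{sec:model}

Fix $T>0$ and a stochastic basis with filtration $(\mathcal F_t)_{t\in[0,T]}$.
Dimensions, graphs, coefficients and parameter spaces depend on $\ep\in(0,1]$, and
we suppress this index. The constants in the assumptions do not depend on $\ep$;
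we keep their names from \cite{IYI}. Write $[\sfd]=\{1,\dots,\sfd\}$. For
$x\in\R^{\sfd}$ and a path $f:[0,T]\to\R^{\sfd}$, put
\[
|x|_r=\Big(\frac1{\sfd}\sum_{i\in[\sfd]}|x^i|^r\Big)^{1/r},\qquad
|x|_\infty=\max_i|x^i|,\qquad \|f\|_r=\sup_{t\le T}|f_t|_r .
\]
These norms are nondecreasing in $r\in[1,\infty]$. The Euclidean norm is
$|\cdot|$.

The parameter ranges over a compact metric space $(\Theta,\rho)$ and has true
value $\theta^*$. We observe an $\R^{\sfd}$-valued process satisfying
\begin{equation}\label{eq:sde}
X_t=x_0+\int_0^tS(s,X_s,\theta^*)\,ds+M_t,\qquad
M^i_t=\int_0^t\sigma^i(s)\,dw^i_s .
\end{equation}
Here $x_0$ is $\mathcal F_0$-measurable, the $\sigma^i$ are progressively
measurable, and the $w^i$ are independent Wiener processes. The drift of
coordinate $i$ depends on a list $\mathcal N_i$ of indices, in which repetitions
are allowed. Let $\sfk$ be the greatest length of a list. Let $\sfo$ be the
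greatest number of times that one index occurs in
$\mathcal N_1,\dots,\mathcal N_{\sfd}$ together (see Remark \ref{rem:mult}).

\paragraph{Measurement model.}
Estimation uses a second drift $\widetilde S$, which may omit part of $S$. Define
the fitted path $z(\theta)$ and the noiseless true path $\bar x$ by
\[
z_t(\theta)=x_0+\int_0^t\widetilde S(s,z_s(\theta),\theta)\,ds,\qquad
\bar x_t=x_0+\int_0^tS(s,\bar x_s,\theta^*)\,ds,
\]
and write $z^*=z(\theta^*)$. The assumptions are those of \cite{IYI}.
\begin{enumerate}[label=(A\arabic*)]
\item Each $b\in\{S,\widetilde S\}$ is continuous and satisfies
\[
|b^i(t,x,\theta)|\le C_1\sum_{j\in\mathcal N_i}(1+|x^j|),\qquad
|b^i(t,x,\theta)-b^i(t,y,\theta)|\le C_1\sum_{j\in\mathcal N_i}|x^j-y^j| .
\]
\item Almost surely,
$|\sigma^i(t)|\le C_{10}\,\ep\,(1+\sum_{j\in\mathcal N_i}|X^j_t|)$ for all $i$
and $t$.
\end{enumerate}
H\"older's inequality bounds the $r$th power of the last sum in (A1) by
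$\sfk^{r-1}\sum_{j\in\mathcal N_i}|x^j-y^j|^r$. Summing over $i$ gives
\begin{equation}\label{eq:lip}
|b(t,x,\theta)-b(t,y,\theta)|_r\le L_r|x-y|_r,\qquad
L_r=C_1\sfk^{1-1/r}\sfo^{1/r}.
\end{equation}
For $r=\infty$ this is immediate, with $1/r=0$.

\section{The general error bound}\label{sec:general}

Fix $r\in[1,\infty]$. A minimum-distance estimator $\hth$ is a measurable
minimizer of $\theta\mapsto\|X-z(\theta)\|_r$ over $\Theta$. We use only its
property
\begin{equation}\label{eq:basic}
\|z(\hth)-z^*\|_r\le\|X-z(\hth)\|_r+\|X-z^*\|_r\le2\|X-z^*\|_r .
\end{equation}
The noise is controlled by the classical exponential inequality
\cite[Chapter IV]{RY}, whose proof we recall in Section \ref{sec:pf-exp}.

\begin{lemma}\label{lem:exp}
Let $Y^1,\dots,Y^{\sfd}$ be continuous local martingales starting at $0$. For all
$v,\xi>0$,
\[
P\Big[\|Y\|_\infty\ge\xi\sqrt{2v},\ \max_i\langle Y^i\rangle_T\le v\Big]
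\le2\sfd e^{-\xi^2}.
\]
\end{lemma}

For $\nu,A>0$, the identifiability gap, the nuisance discrepancy and the time at
which the noise exceeds $A\ep$ are
\begin{gather*}
g_r(\nu)=\inf_{\theta\in\Theta:\ \rho(\theta,\theta^*)\ge\nu}\|z(\theta)-z^*\|_r,
\qquad \Delta_r=\|\bar x-z^*\|_r,\\
T(\ep,A)=\inf\{t:\max_i|\sigma^i(t)|>A\ep\}\wedge T .
\end{gather*}
For finite $r$, our $g_r$ is the $r$th root of the quantity so named in
\cite{IYI}. With $C_{3,r}=2^{r-1}r^{-1}(C_1T)^r$, put
\[
\Gamma_r=2^{1-1/r}\exp(C_{3,r}\sfk^{r-1}\sfo)\quad(r<\infty),\qquad
\Gamma_\infty=e^{C_1T\sfk}.
\]

\begin{theorem}\label{thm:general}
Assume (A1) and (A2). Let $r\in[1,\infty]$, $\ep\in(0,1]$, $\nu,\xi,A>0$ and
$\Gamma\ge e^{TL_r}$, and set
\[
\Xi=\frac{g_r(\nu)-2\Delta_r}{2\sqrt{2T}\,A\ep\,\Gamma}.
\]
Then
\[
P[\rho(\hth,\theta^*)\ge\nu]\le2\sfd e^{-\xi^2}+P[\Xi<\xi]+P[T(\ep,A)<T].
\]
The choice $\Gamma=\Gamma_r$ is always admissible.
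\end{theorem}

For $\Gamma=\Gamma_r$, the variable $\Xi$ is exactly $\Xi^\ep_r(\nu,A)$ of
\cite{IYI}. We therefore obtain \cite[Theorem 3.3]{IYI}, with $2$ in place of the
leading constant $4/\sqrt\pi$. See Section \ref{sec:pf-general} for the proof.

\begin{remark}\label{rem:mult}
The displayed definition of $\sfo$ in \cite{IYI} counts an index once per list,
whereas the proof of Lemma 3.1 there uses the count with repetitions. The
distinction is irrelevant if $r=\infty$ or if the lists have no repetitions, and it
does not affect Theorem \ref{thm:rates}. In general, repetitions must be counted
for the bound to be true.

Indeed, take $\sfd=T=r=A=\nu=1$, $x_0=\theta^*=0$, $\Theta=[-1,1]$,
$\sigma\equiv\ep$, $\widetilde S=\theta$ and $S=\sfk x$, with the single index
listed $\sfk$ times. Then $C_1=1$. Using $\sfo=1$ would give
$\Xi=(2\sqrt2\,e\,\ep)^{-1}$, and hence $P[|\hth|=1]\le1/2$ for a small fixed $\ep$
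and all $\sfk$. But $X$ has the law of $(\ep\sfk^{-1/2}U_{\sfk t})_{t\le1}$, where
$dU=U\,dt+dw$ and $U_0=0$, and $e^{-t}U_t$ has a nonzero limit almost surely. So,
with probability tending to one as $\sfk\to\infty$, one of $\max X$ and $\max(-X)$
exceeds $3$ and the other is below $1$. The loss $\max_t|X_t-\theta t|$ is then
strictly monotone on $\Theta$, and $|\hth|=1$.
\end{remark}

\section{Stability and consistency under repeated measurements}\label{sec:linear}

We now turn to the linear model, with $r\in[2,\infty]$. Theorem \ref{thm:general}
is not used in this section.

\subsection{Repeated measurements}

A network with $\sfp$ nodes and parent sets $N_i\subset[\sfp]$, not all empty, is
observed $n$ times. Thus $\sfd=n\sfp$, and coordinates are labeled by
$(m,i)\in[n]\times[\sfp]$. Put
\[
\theta^i=(\theta^{ij})_{j\in N_i},\qquad
\Psi^{m,i}(x)=\big(\psi^{ij}(x^{m,i},x^{m,j})\big)_{j\in N_i},\qquad
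\rho(\theta,\vartheta)^2=\frac1{\sfp}\sum_{i\in[\sfp]}|\theta^i-\vartheta^i|^2 .
\]
The two drifts are $\widetilde S=F$ and $S=F+\ep^\alpha V$, where $\alpha>0$ and
\[
F^{m,i}(x,\theta)=\theta^i\cdot\Psi^{m,i}(x),\qquad
V^{m,i}(t,x)=\sum_{j\in N_i}V^{ij}(t,x^{m,i},x^{m,j}).
\]
As in \cite[Example 2.3]{IYI}, the list of $(m,i)$ records both arguments of each
$\psi^{ij}$ and each $V^{ij}$, so that $\sfk=4\max_i|N_i|$. The assumptions are
again those of \cite{IYI}.
\begin{enumerate}
\item[(A1$'$)] The functions $\psi^{ij}$ and $V^{ij}(t,\cdot)$ are
$C_1'$-Lipschitz for the maximum norm on $\R^2$, and their absolute values at $x$
are at most $C_1'(1+|x|_\infty)$. Moreover $|x_0|_\infty\le C_1''$ almost surely,
and $|\theta^{ij}|\le C_1'''$ on $\Theta$.
\item[(L)] There are constants $c_2>0$ and $\beta\ge0$, and $\sigma$-fields
$\mathcal B_{m,i}$, such that
$E\big[\operatorname{Cov}(\Psi^{m,i}(x_0)\mid\mathcal B_{m,i})\big]
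\succeq c_2\ep^\beta I$ for all $(m,i)$.
\end{enumerate}
Under (A1$'$), the inequalities in (A1), and hence \eqref{eq:lip}, hold with
$C_1=C_1'(C_1'''\vee1)$. With $L=C_1\sfk/4$ and $\theta\in\Theta$, we also have
\begin{equation}\label{eq:growth}
|F(x,\theta)|_\infty\vee|V(t,x)|_\infty\le L(1+|x|_\infty),\qquad
|F(x,\theta)-F(y,\theta)|_\infty\le L|x-y|_\infty .
\end{equation}
From now on, a \emph{constant} depends only on $T,C_1',C_1'',C_1''',C_{10},c_2$,
and $\lesssim$ denotes inequality up to a constant factor.

\subsection{From trajectories to interaction parameters}

Define the Gram matrices of the initial features and their mean square fluctuation
by
\[
G_i=\frac1n\sum_{m\in[n]}\Psi^{m,i}(x_0)\Psi^{m,i}(x_0)^\top,\qquad
\eta^2=\frac1{\sfp}\sum_{i\in[\sfp]}\|G_i-EG_i\|_{\mathrm F}^2 ,
\]
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. The following pathwise
inequality is the key step. We prove it in Section \ref{sec:pf-stab}.

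\begin{lemma}\label{lem:stab}
Under (A1$'$) and (L), almost surely, for all $\theta\in\Theta$,
\[
\rho(\theta,\theta^*)\lesssim\ep^{-\beta}
\Big(\sfk^{3/2}\sfo^{1/r}\,\|z(\theta)-z^*\|_r+\sfk^{1/2}\eta\Big).
\]
\end{lemma}

To measure the dependence between repetitions, let
$\mathcal C_m=\sigma(x_0^{m,i}:i\in[\sfp])$ and
\[
\alpha_{\rm mix}(h)=\max_{m'-m\ge h}\ \sup_{B\in\mathcal C_m,\,B'\in\mathcal C_{m'}}
|P[B\cap B']-P[B]P[B']|,\qquad
\sfs=\sum_{h=0}^{n-1}\Big(1-\frac hn\Big)\alpha_{\rm mix}(h).
\]

\begin{theorem}\label{thm:finite}
Assume (A1$'$), (A2) and (L). There is a constant $K$ such that, for all
$\ep\in(0,1]$ and $\xi,y>0$, with probability at least
$1-2\sfd e^{-\xi^2}-y^{-2}$,
\begin{equation}\label{eq:finite}
\rho(\hth,\theta^*)\le K\ep^{-\beta}
\Big(\sfk^{5/2}\sfo^{1/r}e^{C_1T\sfk}(\ep^\alpha+\xi\ep)
+y\,\sfk^{3/2}\sqrt{\sfs/n}\Big).
\end{equation}
\end{theorem}

This bound takes the place of the intermediate inequality
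\cite[Theorem 4.5]{IYI}, which we neither use nor reprove. Its proof is in Section
\ref{sec:pf-finite}.

\subsection{Consistency and rates of convergence}

We write the mixing and balance conditions of \cite{IYI} as follows, with
$\gamma\ge0$.
\begin{enumerate}
\item[(B1)] $\sfs=O(1)$ as $\ep\to0$.
\item[(B$_\gamma$)] There are positive numbers $c_1,l_{\rm s},l_{\rm g},l_{\rm n}$
such that
\begin{enumerate}[label=(\roman*)]
\item $c_1+\beta<2$, \ $c_1>3(\beta+2\gamma)$ \ and \
$l_{\rm s}+\gamma+(c_1+\beta)/2<\alpha\wedge1$;
\item $\sfp=O(\ep^{-l_{\rm g}})$;
\item $\exp\{(C_{3,r}\vee1)\sfk^{r-1}\sfo\}=O(\ep^{-l_{\rm s}})$ if $r<\infty$,
and $\exp\{(C_1T\vee1)\sfk\}=O(\ep^{-l_{\rm s}})$ if $r=\infty$;
\item $\sqrt n\asymp\ep^{-2\gamma-\beta-l_{\rm n}}$.
\end{enumerate}
\end{enumerate}
The sum $\sfs$ is finite for each $\ep$, so the summability condition of
\cite{IYI} is understood uniformly in $\ep$, as it is used there. Condition
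(B$_0$) is their (B2), and (B$_\gamma$) with $\gamma>0$ is their (B3). For
$r=\infty$, see their Remark 4.8. We have dropped their condition on an auxiliary
threshold $A_\ep$, which does not occur here.

\begin{theorem}\label{thm:rates}
Assume (A1$'$), (A2), (L), (B1) and parts (ii)--(iv) of (B$_\gamma$). Then
$\ep^{-\gamma'}\rho(\hth,\theta^*)\to0$ in probability for every
\[
\gamma'<\kappa:=\min\{(\alpha\wedge1)-l_{\rm s}-\beta,\ 2\gamma+l_{\rm n}\}.
\]
If (i) also holds, then $\kappa>2\gamma$. In particular:
\begin{enumerate}[label=(\alph*)]
\item under (B$_0$), $\hth$ is consistent and
$\log(1/\ep)\,\rho(\hth,\theta^*)\to0$ in probability;
\item under (B$_\gamma$) with $\gamma>0$, $\ep^{-\gamma}\rho(\hth,\theta^*)\to0$,
and even $\ep^{-2\gamma}\rho(\hth,\theta^*)\to0$, in probability.
\end{enumerate}
\end{theorem}

Parts (a) and (b) contain \cite[Theorems 4.9 and 4.11]{IYI}. See Section
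\ref{sec:pf-rates} for the proof.

\section{The adaptive Lasso step}\label{sec:lasso}

Regard $\theta^*$ as an element of $\R^{\sfp\times\sfp}$ with support
$\mathcal E$, and let $\rho(\theta,\vartheta)=|\theta-\vartheta|/\sqrt{\sfp}$.
Given a preliminary estimator $\widetilde\theta$, a penalty $\lambda>0$ and random
weights $w^{ij}\ge0$, let $\hth^L$ minimize
$|\theta-\widetilde\theta|^2+\lambda\sum_{i,j}w^{ij}|\theta^{ij}|$ over
$\R^{\sfp\times\sfp}$. Write $\bar w$ for the largest weight on $\mathcal E$ and
$\check w$ for the smallest weight off $\mathcal E$. For a rate $b_\ep>0$, the
conditions of \cite{IYI} are:
\begin{enumerate}[label=(C\arabic*)]
\item $\lambda\bar w|\mathcal E|=O_p(\sqrt{\sfp}\,b_\ep)$;
\item $\lambda\check w/(\sqrt{\sfp}\,b_\ep)\to\infty$ in probability;
\item $\theta_{\min}:=\inf_\ep\min_{(i,j)\in\mathcal E}|\theta^{*ij}|>0$.
\end{enumerate}

\begin{theorem}\label{thm:lasso}
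Suppose that $\rho(\widetilde\theta,\theta^*)=O_p(b_\ep)$ and that (C1) holds.
Then $\rho(\hth^L,\theta^*)=O_p(b_\ep)$. If also (C2) and (C3) hold and
$\sqrt{\sfp}\,b_\ep\to0$, then $\hth^L$ has support $\mathcal E$ with probability
tending to one.
\end{theorem}

\begin{remark}
For $b_\ep=\ep^\gamma$, the last condition follows from $l_{\rm g}<2\gamma$. The
further restriction $l_{\rm g}<l_{\rm n}/2$ of \cite[Theorem 5.3]{IYI} is not
needed. We keep the preliminary rate as a hypothesis because Theorem
\ref{thm:rates} supplies it only when the graph that is actually fitted satisfies
(iii). For the complete candidate graph, this forces $\sfp=O(\log(1/\ep))$.
\end{remark}

\section{Proofs}\label{sec:proofs}

We use three standard inequalities.
\begin{itemize}
\item \emph{Gronwall's lemma.} If $f$ is continuous, $b\ge0$ and
$f(t)\le a+b\int_0^tf$ on $[0,t_0]$, then $f(t)\le ae^{bt}$ there.
\item \emph{The maximal inequality} \cite[Chapter II]{RY}. A continuous
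nonnegative supermartingale $Z$ satisfies $P[\sup_tZ_t\ge c]\le EZ_0/c$ for $c>0$.
\item \emph{The covariance inequality} \cite{Ibr}, \cite[Chapter 1]{Bosq}. For
bounded real random variables $U,U'$,
\[
|\operatorname{Cov}(U,U')|\le4\|U\|_{L^\infty}\|U'\|_{L^\infty}
\sup_{B\in\sigma(U),\,B'\in\sigma(U')}|P[B\cap B']-P[B]P[B']| .
\]
\end{itemize}

\subsection{Proof of Theorem \ref{thm:general}}\label{sec:pf-general}

By \eqref{eq:sde} and \eqref{eq:lip},
$|X_t-\bar x_t|_r\le\|M\|_\infty+L_r\int_0^t|X_s-\bar x_s|_r\,ds$. Gronwall's
lemma gives $\|X-\bar x\|_r\le\Gamma\|M\|_\infty$. If
$\rho(\hth,\theta^*)\ge\nu$, then by \eqref{eq:basic}
\[
g_r(\nu)\le\|z(\hth)-z^*\|_r\le2\|X-z^*\|_r\le2\Delta_r+2\Gamma\|M\|_\infty .
\]
If moreover $\Xi\ge\xi$ and $T(\ep,A)=T$, then, with $v=TA^2\ep^2$, we have both
$\|M\|_\infty\ge\xi\sqrt{2v}$ and $\max_i\langle M^i\rangle_T\le v$. By Lemma
\ref{lem:exp}, this has probability at most $2\sfd e^{-\xi^2}$, which proves the
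bound.

Finally, $\Gamma_\infty=e^{TL_\infty}$. For finite $r$, the inequality
$t\le t^r/r+1-1/r$ at $t=2TL_r$, together with $1/2<\log2$, gives
$TL_r\le C_{3,r}\sfk^{r-1}\sfo+\frac12(1-\frac1r)\le\log\Gamma_r$. \qed

\subsection{Proof of Theorem \ref{thm:finite}}\label{sec:pf-finite}

By Lemma \ref{lem:stab} and \eqref{eq:basic},
\begin{equation}\label{eq:reduce}
\rho(\hth,\theta^*)\lesssim\ep^{-\beta}
\big(\sfk^{3/2}\sfo^{1/r}\|X-z^*\|_\infty+\sfk^{1/2}\eta\big).
\end{equation}
We bound the two random terms.

\paragraph{The trajectory.}
Let $\tau=\inf\{t:|M_t|_\infty\ge1\}\wedge T$. For $t\le\tau$, \eqref{eq:growth}
and Gronwall's lemma give
\[
1+|X_t|_\infty\le R:=(2+C_1'')e^{2LT},
\]
so $|\sigma^i(t)|\le C_{10}\sfk R\ep$ by (A2). Put
$\delta=\xi\sqrt{2T}\,C_{10}\sfk R\ep$. We may assume $\delta\le1$. Otherwise
\eqref{eq:finite} holds trivially for a large constant $K$, because
$\rho(\hth,\theta^*)\le C_1'''\sqrt{\sfk}\le C_1'''\sqrt{\sfk}\,\delta$.

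By Lemma \ref{lem:exp}, $\|M_{\cdot\wedge\tau}\|_\infty<\delta$ outside an event
of probability at most $2\sfd e^{-\xi^2}$. Since $\delta\le1$, this forces
$\tau=T$. Now
\[
X_t-z^*_t=\int_0^t\big[F(X_s,\theta^*)-F(z^*_s,\theta^*)\big]ds
+\ep^\alpha\int_0^tV(s,X_s)\,ds+M_t ,
\]
so \eqref{eq:growth} and Gronwall's lemma give
\begin{equation}\label{eq:traj}
\|X-z^*\|_\infty\le e^{LT}(\ep^\alpha TLR+\delta)
\lesssim\sfk\,e^{C_1T\sfk}(\ep^\alpha+\xi\ep).
\end{equation}
The last step uses $3L\le C_1\sfk$.

\paragraph{The Gram matrices.}
Each entry of $G_i$ is an average of $n$ variables bounded by a constant, the
$m$th of which is $\mathcal C_m$-measurable. By the covariance inequality, its
variance is $\lesssim n^{-2}\sum_{m,m'}\alpha_{\rm mix}(|m-m'|)\le2\sfs/n$. There
are at most $\sfk^2$ entries, so $E\eta^2\lesssim\sfk^2\sfs/n$. By Markov's
inequality, $\eta\lesssim y\,\sfk\sqrt{\sfs/n}$ outside an event of probability at
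most $y^{-2}$. Substituting this and \eqref{eq:traj} into \eqref{eq:reduce} proves
the theorem. \qed

\subsection{Proof of Theorem \ref{thm:rates}}\label{sec:pf-rates}

For $2\le r<\infty$ we have $C_{3,r}\vee1\ge(C_1T)^r\vee1\ge C_1T$ and
$\sfk^{r-1}\sfo\ge\sfk\sfo\ge\sfk$. Hence, for every $r\in[2,\infty]$, condition
(iii) implies $e^{C_1T\sfk}=O(\ep^{-l_{\rm s}})$ and
$\sfk\vee\sfo^{1/r}=O(\log(1/\ep))$. This remains true if (iii) is stated without
counting repetitions, since counting them multiplies $\sfo$ by at most $\sfk$.

Take $\xi=y=\log(1/\ep)$ in Theorem \ref{thm:finite}. By (ii) and (iv), $\sfd$
grows polynomially in $1/\ep$, so the exceptional probability tends to zero. By
(B1) and (iv), the right side of \eqref{eq:finite} is
$O(\ep^\kappa\log^5(1/\ep))$. This proves the first assertion. Under (i),
\[
(\alpha\wedge1)-l_{\rm s}-\beta>\gamma+\frac{c_1-\beta}2>4\gamma+\beta\ge2\gamma .
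\]
Thus $\kappa>2\gamma$, and (a) and (b) follow. \qed

\subsection{Proof of Theorem \ref{thm:lasso}}

The objective separates over coordinates, and its minimizer is the familiar
soft-thresholding rule (cf.\ \cite{Zou})
\[
\hth^{L,ij}=\operatorname{sgn}(\widetilde\theta^{ij})
\big(|\widetilde\theta^{ij}|-\lambda w^{ij}/2\big)_+ .
\]
Thresholding does not increase the error of a coordinate outside $\mathcal E$, and
it moves a coordinate in $\mathcal E$ by at most $\lambda\bar w/2$. Therefore
\[
|\hth^L-\theta^*|\le|\widetilde\theta-\theta^*|
+\tfrac12\lambda\bar w|\mathcal E|^{1/2}=O_p(\sqrt{\sfp}\,b_\ep).
\]
The support equals $\mathcal E$ whenever
$|\widetilde\theta-\theta^*|\le\lambda\check w/2$ and
$|\hth^L-\theta^*|<\theta_{\min}$. Under the additional hypotheses, both events
have probability tending to one. \qed

\subsection{Proof of Lemma \ref{lem:exp}}\label{sec:pf-exp}

Let $a=\xi\sqrt{2/v}$. The process
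$Z_t=\sum_i\cosh(aY^i_t)\exp(-a^2\langle Y^i\rangle_t/2)$ is a positive
combination of exponential local martingales. It is therefore a nonnegative
supermartingale, with $Z_0=\sfd$. On the event in the statement,
\[
\sup_tZ_t\ge\tfrac12\exp\big(a\xi\sqrt{2v}-a^2v/2\big)=\tfrac12e^{\xi^2}.
\]
The maximal inequality concludes the proof. \qed

\subsection{Proof of Lemma \ref{lem:stab}}\label{sec:pf-stab}

Write $u=\theta-\theta^*$, $\rho=\rho(\theta,\theta^*)$, $z=z(\theta)$,
$D=\|z-z^*\|_r$ and $\mu=c_2\ep^\beta$. The two paths start at the same point, and
their initial velocities differ by $F(x_0,u)$. We bound this vector from above and
from below.

\paragraph{Upper bound.}
Let $0<h\le T\wedge\sfk^{-1}$. Since $F$ is linear in the parameter,
\begin{equation}\label{eq:identity}
hF(x_0,u)=(z_h-z^*_h)-\int_0^h\big[F(z_t,\theta)-F(z^*_t,\theta)\big]dt
-\int_0^h\big[F(z^*_t,u)-F(x_0,u)\big]dt .
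\end{equation}
By \eqref{eq:lip} and $r\ge2$, the first two terms on the right have $|\cdot|_2$
norms at most $D$ and $hL_rD$. For $t\le h$, \eqref{eq:growth} and Gronwall's
lemma give $|z^*_t-x_0|_\infty\le(1+C_1'')Lh\,e^{Lh}\lesssim\sfk h$. By the
Cauchy--Schwarz inequality, coordinate $(m,i)$ of the last integrand therefore has
absolute value at most
\[
|u^i|\,C_1'\sqrt{\sfk}\,|z^*_t-x_0|_\infty\le K_0\sfk^{3/2}h\,|u^i|
\]
for a constant $K_0>0$. Dividing \eqref{eq:identity} by $h$ yields
\[
|F(x_0,u)|_2\le(h^{-1}+L_r)D+K_0\sfk^{3/2}h\,\rho .
\]
Choose $h=c\sqrt\mu\,\sfk^{-3/2}$ with
$c=\min\{(2K_0)^{-1},(T\wedge1)c_2^{-1/2}\}$. This is admissible because
$\mu\le c_2$. We obtain
\begin{equation}\label{eq:upper}
|F(x_0,u)|_2\le\tfrac12\sqrt\mu\,(a+\rho),\qquad
a:=2\mu^{-1/2}(h^{-1}+L_r)D\lesssim\ep^{-\beta}\sfk^{3/2}\sfo^{1/r}D .
\end{equation}

\paragraph{Lower bound.}
A second-moment matrix dominates every expected conditional covariance of the same
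vector, so (L) gives $EG_i\succeq\mu I$. Also
$|u^i|\le2C_1'''|N_i|^{1/2}\le C_1'''\sqrt{\sfk}$. Applying this to one factor
$|u^i|$ and then using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:lower}
|F(x_0,u)|_2^2=\frac1{\sfp}\sum_iu^i\cdot G_iu^i
\ge\mu\rho^2-\frac1{\sfp}\sum_i\|G_i-EG_i\|_{\mathrm F}\,|u^i|^2
\ge\mu\rho^2-C_1'''\sqrt{\sfk}\,\eta\,\rho .
\end{equation}

By \eqref{eq:upper}, the left side of \eqref{eq:lower} is at most
$\frac12\mu(a^2+\rho^2)$. Hence $\rho^2\le a^2+b\rho$, where
$b=2C_1'''\sqrt{\sfk}\,\eta/\mu$. It follows that $\rho\le a+b$, which is the
claim. \qed

\begin{thebibliography}{99}
\bibitem{IYI} F. Iafrate, N. Yoshida and S. M. Iacus, ``Network inference for SDEs
with diverging dimension under small noise,'' arXiv preprint, October 2026.

\bibitem{Kut} Yu. A. Kutoyants, \emph{Identification of Dynamical Systems with
Small Noise}. Kluwer, 1994.

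\bibitem{DGI} A. De Gregorio and S. M. Iacus, ``On penalized estimation for
dynamical systems with small noise,'' \emph{Electron. J. Stat.}, vol.~12, 2018.
arXiv:0912.5078.

\bibitem{DK} I. Dattner and C. A. J. Klaassen, ``Optimal rate of direct estimators
in systems of ordinary differential equations linear in functions of the
parameters,'' \emph{Electron. J. Stat.}, vol.~9, 2015. arXiv:1305.4126.

\bibitem{LMT} F. Lu, M. Maggioni and S. Tang, ``Learning interaction kernels in
heterogeneous systems of agents from multiple trajectories,'' arXiv:1910.04832.

\bibitem{PP} M. Petrica and I. Popescu, ``Generic local identifiability for ODE
inverse problems from discrete observations,'' arXiv:2408.14616.

\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian
Motion}, 3rd ed. Springer, 1999.

\bibitem{Ibr} I. A. Ibragimov, ``Some limit theorems for stationary processes,''
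\emph{Theory Probab. Appl.}, vol.~7, pp.~349--382, 1962.

\bibitem{Bosq} D. Bosq, \emph{Nonparametric Statistics for Stochastic Processes},
2nd ed. Springer, 1998.

\bibitem{Zou} H. Zou, ``The adaptive lasso and its oracle properties,''
\emph{J. Amer. Statist. Assoc.}, vol.~101, pp.~1418--1429, 2006.
\end{thebibliography}
\end{document}
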